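# THE WORST CASE OF PROJECTION CUTS FOR LINEAR AND REVERSE CONVEX PROGRAMS OVER POLYTOPES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Consider the reverse convex program

$$\text{(P)}\qquad \text{Minimize } f(x)=\langle c,x\rangle \quad\text{subject to}\quad x\in D,\quad g(x)\le 0,$$

where $D\subset R^n$ is a convex body and $g$ is concave. Nghia and Hieu [11] solve (P) approximately by bisection on the value of $f$, combined with an outer approximation procedure for minimizing $g$ (see also [12]). This procedure, called Procedure φ, minimizes $g$ over an enclosing polytope, projects the minimizer onto the convex set, and cuts with the supporting hyperplane determined by the projection. The volume argument of [11, Lemma 3] bounds the number of cuts by a quantity exponential in $n$.

When $D$ is a polytope given by $m$ inequalities, Nghia and Hieu switch to adding a violated constraint, which takes at most $m$ cuts. The projection cut is at least as deep as any constraint, so one might expect it to do about as well in this case. We show that it can do exponentially worse, even for a linear objective, and that no other fixed norm avoids this.

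THEOREM 1. *Let $n\ge2$ and $m\ge 2n$, and fix any norm on $R^n$. Let $T$ be the largest number of cuts made by outer approximation with deepest cuts in this norm, over all $n$-dimensional polytopes with at most $m$ facets, all starting simplices, all tolerances and all linear objectives. Then*

$$\lfloor m/n\rfloor^{\lfloor n/2\rfloor}\ \le\ T\ \le\ 2\cdot 18^n\,(m/n)^{\lfloor n/2\rfloor}.$$

*On a suitable instance the lower bound holds however ties are broken. The upper bound also holds for concave objectives and arbitrary starting polytopes.*

For fixed $n$ the worst case therefore has the order $m^{\lfloor n/2\rfloor}$ of the largest possible number of faces. The polytopes used for Theorem 1 are thin, but for Euclidean projections an exponential example needs no bad scaling. We give a linear program over a *regular simplex*, with only *one constraint missing* from the starting simplex, on which Procedure φ makes exactly $2^{n-1}$ cuts at a relative tolerance of order $1/n^2$. The base 2 is best possible for simplices. Both lower bounds carry over to the Main Algorithm of [11]. In all our examples the starting simplex is part of the instance.

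Deepest cuts are also used in integer programming and in Benders decomposition (see [3], [5], [8]). Their convergence is studied in [4] and [8], and we claim no novelty for finiteness itself. It is known that a deep cut can be dominated by a shallower one [6, Section 1.2], and Cadoux [5] replaces the deepest cut by facets that imply it. Nemirovski's exponential example for Kelley's method (see [7, Chapter XV]) uses a nonpolyhedral function. We know of no earlier published lower bound for deepest cuts that is superpolynomial in the number of facets.

Our constructions have relatives in the theory of the simplex method. Making a linear program count in binary goes back to Klee and Minty [9]. Amenta and Ziegler [1] reach the order $m^{\lfloor n/2\rfloor}$ by coupling polygons recursively. Black [2] treats the steepest edge rule in every norm by a linear rescaling, and the rescaling in Section 4 plays a similar role.

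Section 2 describes the scheme and proves the upper bounds. Section 3 treats the regular simplex. Section 4 proves the lower bound of Theorem 1 in a stronger form, which lets the norm vary from step to step within prescribed bounds. Section 5 returns to problem (P), and Section 6 displays a four-dimensional run.

## 2. GENERAL SCHEME AND UPPER BOUNDS

Let $C\subset R^n$ be a polytope with nonempty interior and let $v\notin C$. By a *cut at $v$* we mean an inequality $\langle u,x-z\rangle\le0$, with $z\in C$, that holds on $C$ and fails at $v$. We write $\|\cdot\|$ for the Euclidean norm and distinguish three kinds of cuts.

The *projection cut* has $z$ equal to the Euclidean projection of $v$ onto $C$, and $u=v-z$.

A *deepest cut* for a norm $\nu$, with dual norm $\nu^*$, maximizes $\langle u,v\rangle-\max_{x\in C}\langle u,x\rangle$ subject to $\nu^*(u)=1$. By the separation theorem the maximum is $\nu(v-z)$, where $z$ is any $\nu$-nearest point of $C$. Since $\langle u,v-z\rangle\le\nu(v-z)$, the cut supports $C$ at $z$, and

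$$\langle u,v-z\rangle=\nu(v-z) \tag{1}$$

(compare [8, Proposition 3]).

For $0<\rho\le1$, a *$\rho$-cut* is any cut with

$$\langle u,v-z\rangle\ge\rho\,\|u\|\,\|v-z\|. \tag{2}$$

If $a\|x\|\le\nu(x)\le b\|x\|$ for all $x$, then $\nu^*(u)=1$ implies $\|u\|\le b$. By (1), every deepest cut for $\nu$ is then an $(a/b)$-cut.

**General scheme.**

*Initialization.* A polytope $S_1\supset C$, a concave function $g$ and a tolerance $\varepsilon\ge0$ are given.

*Step $k=1,2,\dots$*

i) Choose a vertex $v^k$ minimizing $g$ on $S_k$. If $v^k\in C$, stop.

ii) Choose a cut $\langle u^k,x-z^k\rangle\le0$ at $v^k$. If $\min_{j\le k}g(z^j)-g(v^k)\le\varepsilon$, stop. Otherwise add the cut to $S_k$ to obtain $S_{k+1}$.

With projection cuts this is Procedure φ. The scheme cannot stop while $g(v^k)<\min_C g-\varepsilon$.

THEOREM 2. *Consider cuts at points $v^1,v^2,\ldots\notin C$, where each point satisfies all earlier cuts. For each face $F$ of $C$, the number of $k$ with $z^k$ in the relative interior of $F$ is at most*

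(a) *$n-\dim F$ for projection cuts;*

(b) *$3^n$ for deepest cuts in a fixed norm;*

(c) *$(1+2/\rho)^n$ for $\rho$-cuts.*

*Proof.* A valid inequality that is tight at a relative interior point of $F$ is tight on all of $F$. Hence, for two such indices $j<k$,

$$\langle u^j,v^k-z^k\rangle=\langle u^j,v^k-z^j\rangle\le0. \tag{3}$$

(a) The vectors $u^k$ in question are orthogonal to $F$, so it suffices to show that they are linearly independent. Write a linear relation as $\sum_{k\in P}\alpha_ku^k=\sum_{k\in Q}\alpha_ku^k=y$, with $P,Q$ disjoint and all $\alpha_k\ge0$. By (3), $\|y\|^2\le0$, so $y=0$. For $z\in F$ and $x\in\operatorname{int}C$, every $\langle u^k,z-x\rangle$ is positive. Thus all $\alpha_k$ vanish.

(b) By (1) and (3), $\nu^*(u^k-u^j)\ge1$. The open $\nu^*$-balls of radius $1/2$ around the $u^k$ are therefore disjoint, and they lie in a ball of radius $3/2$. Comparing volumes gives the bound.

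(c) Normalize $\|u^k\|=1$. By (2) and (3), $\|u^k-u^j\|\ge\rho$, and the same volume comparison applies. □

*Proof of the upper bound in Theorem 1.* Put $r=\lfloor n/2\rfloor$. By the Upper Bound Theorem [10], an $n$-polytope has no more faces than the dual cyclic $n$-polytope with the same number of facets. The latter is simple and has at most $2\binom mr$ vertices, each lying in $2^n$ faces. Since $n/3\le r\le n/2$,

$$\binom mr\le(em/r)^r\le3^n(m/n)^r.$$

So $C$ has at most $2\cdot6^n(m/n)^r$ nonempty faces, and Theorem 2(b) gives the result. □

## 3. CASE OF A REGULAR SIMPLEX

Let $n\ge2$. In this section our $n$-dimensional Euclidean space is the hyperplane

$$E=\{(x_0,\dots,x_n):x_0+\dots+x_n=2n^2\}.$$

Put $I=\{1,\dots,n-1\}$ and

$$C=\{x\in E:x\ge0\},\qquad S_1=\{x\in E:x_0\ge-1,\ x_1,\dots,x_n\ge0\},$$

$$g(x)=x_0+\sum_{i\in I}w_ix_i,\qquad w_i=\frac{2^i}{n\,2^{n+1}}.$$

Both polytopes are regular simplices, and the single inequality $x_0\ge0$ turns $S_1$ into $C$. We have $\min_Cg=0$.

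THEOREM 3. *For these data and $0\le\varepsilon\le1/2$, Procedure φ makes exactly $2^{n-1}$ cuts. Every relaxed problem in the run has a unique solution.*

*Proof.* Order the subsets of $I$ as binary numbers: $K<B$ if the largest element of their symmetric difference belongs to $B$. Define

$$l_B(x)=(|B|+2)x_0+\sum_{i\in I\setminus B}x_i .$$

For $i\in B$ let $B(i)=\{1,\dots,i-1\}\cup\{h\in B:h>i\}$, so that $B(i)<B$. Define $v^B\in E$ by

$$v^B_0=-1,\qquad v^B_i=|B(i)|+2\quad(i\in B),\qquad v^B_i=0\quad(i\in I\setminus B).$$

We have $2\le v_i^B\le n$ for $i\in B$, and $\sum_{i\in I} w_i<1/(2n)$. Consequently

$$v^B_n\ge n^2+n+1,\qquad g(v^B)<-1/2. \tag{4}$$

*The projection cut at $v^B$ is $l_B\ge0$.* Let $\tau=1/(|B|+1)$. Obtain $z$ from $v^B$ by raising coordinate 0 to zero and subtracting $\tau$ from each coordinate in $B\cup\{n\}$. Then $z\in C$, and for $x\in E$,

$$\langle v^B-z,x-z\rangle=-x_0+\tau\Big(\sum_{i\in B\cup\{n\}}x_i-2n^2\Big)=-\tau\, l_B(x).$$

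This is nonpositive on $C$. Hence $z$ is the projection of $v^B$, and the cut is as stated.

*The point $v^B$ is the unique minimizer of $g$ on $S^B=\{x\in S_1:l_K(x)\ge0\text{ for all }K<B\}$.* Let $K<B$, and let $i\in B$ be the largest element of their symmetric difference. Then $K\subset B(i)$ and $i\notin K$, so

$$l_K(v^B)\ge-(|K|+2)+v^B_i\ge0.$$

Thus $v^B\in S^B$. The $n$ affine functions

$$e_0=x_0+1,\qquad e_i=l_{B(i)}(x)\quad(i\in B),\qquad e_h=x_h\quad(h\in I\setminus B)$$

are nonnegative on $S^B$. For $i\in B$ they satisfy

$$x_i-v^B_i=e_i-v^B_ie_0-\sum_{h\in I\setminus B,\ h>i}e_h.$$

Hence $v^B$ is their only common zero in $E$, and

$$g(x)-g(v^B)=\Big(1-\sum_{i\in B}w_iv_i^B\Big)e_0+\sum_{i\in B}w_ie_i+\sum_{h\in I\setminus B}\Big(w_h-\sum_{i\in B,\ i<h}w_i\Big)e_h .$$

All the coefficients are positive, which proves the assertion.

By induction the procedure visits the $2^{n-1}$ points $v^B$ in order, and by (4) it stops at none of them. The last cut, $l_I\ge0$, is $x_0\ge0$. The relaxation is then $C$, and the procedure stops at its unique minimizer $(0,\dots,0,2n^2)$. □

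*Remark 1.* Here $S_1$ has diameter $\sqrt2(2n^2+1)$, the function $g$ has Lipschitz constant less than 2, and we may take $\varepsilon=1/2$. So the estimate behind [11, Theorem 3] cannot be replaced by any polynomial in the dimension, the number of facets, the diameter, the Lipschitz constant, $1/\varepsilon$ and the ratio of circumradius to inradius.

*Remark 2.* For any simplex $C$, any $S_1$ and any concave $g$, Theorem 2(a) bounds the number of projection cuts by

$$\sum_{k=1}^nk\binom{n+1}k=(n+1)(2^n-1).$$

Theorem 3 is therefore optimal among simplices up to a factor $2(n+1)$.

## 4. CASE OF MANY CONSTRAINTS AND ARBITRARY NORMS

THEOREM 4. *Let $n\ge2$ and $q\ge2$ be integers, $r=\lfloor n/2\rfloor$, and $0<\rho\le1$. There are an $n$-dimensional polytope $C$ with at most $rq+n$ facets, a simplex $S_1\supset C$ and a linear function $g$ such that every run of the general scheme with $\rho$-cuts and $\varepsilon\le1$ makes at least $q^r$ cuts. The data are rational, of binary length polynomial in $n$, $q$ and $\log(1/\rho)$.*

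The polytope will have a coordinate projection with $q^r$ distinguished valid inequalities, indexed by the $r$-digit numbers in base $q$. Adding one of them moves the minimizer to a point where the next is the most violated. A rescaling then forces every $\rho$-cut to be close to that next inequality.

**The construction.** Decreasing $\rho$ if necessary, assume that $1/\rho$ is an integer. Put $p=n-r$ and

$$\Lambda=q\,2^{r+3},\qquad M=\Lambda^q,\qquad W=4M,\qquad\eta=W^{-2p},\qquad N=5nM/\rho .$$

Note that $3qr^2\le\Lambda$ and $32r\le\Lambda$. The variables are $x=(t,s)\in R^p\times R^r$, with the convention $s_{r+1}=0$. Let

$$\sigma(x)=\sum_{i=1}^p(t_i+s_1)+\sum_{i=1}^rs_i,$$

$$S_1=\{x:\ s\ge0,\quad t_i+s_1\ge0\ \ (1\le i\le p),\quad\sigma(x)\le N\}.$$

This is a simplex. Let $\Omega$ be the cube in which all coordinates have absolute value at most $M/\rho$. On $\Omega$ we have $\sigma\le 2nM/\rho<N/2$.

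Define affine functions of two real variables by

$$\psi_j(\tau,\xi)=2q-j-\Lambda^{-j}\tau+\xi\quad(0\le j\le q-2),\qquad\psi_{q-1}(\tau,\xi)=q+1+\xi/2 .$$

Let $C$ consist of the points of $S_1$ that satisfy

$$\psi_j(t_i,s_{i+1})-s_i\le0\qquad(1\le i\le r,\ \ 0\le j\le q-1). \tag{5}$$

The inequalities with $j=q-1$ imply

$$s_i\ge q+1\ge3,\qquad s_{i+1}\le2s_i\qquad(1\le i\le r). \tag{6}$$

Thus $s\ge0$ is redundant, and $C$ has at most $rq+p+1\le rq+n$ facets. The point $t=0$, $s_i=3q(r-i+1)$ of $\Omega$ is interior to $C$.

The objective is

$$g(x)=\sum_{i=1}^rs_i+\sum_{i=1}^pw_it_i,\qquad w_i=W^{i-p-1}.$$

With $w_{p+1}=1$, the weights satisfy

$$M\sum_{i<h}w_i\le w_h/2\qquad(1\le h\le p+1). \tag{7}$$

On $C$ we have $t_i\ge-s_1$, so (6) and (7) give

$$\min_Cg\ge3\Big(1-\frac1{2M}\Big)>2. \tag{8}$$

Finally, we equip the space with the Euclidean norm

$$\|x\|^2=A^2\sum_{i=1}^pt_i^2+s_1^2+G^{-2}\sum_{i=2}^rs_i^2,\qquad A=\frac{\Lambda^2}\rho,\qquad G=\frac{6r^2N\Lambda}{\rho\eta}, \tag{9}$$

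and its inner product. Passing to the coordinates $(At,s_1,s_2/G,\dots,s_r/G)$ gives an instance for the standard Euclidean norm, with data of the stated length. We continue to calculate in $(t,s)$.

**The counter.** Let $J=(j_1,\dots,j_r)$ range over $\{0,\dots,q-1\}^r$. Write $K<J$ if $k_i<j_i$ at the largest index $i$ where they differ. Define the affine function

$$L_J(t)=\psi_{j_1}\big(t_1,\psi_{j_2}(t_2,\dots,\psi_{j_r}(t_r,0)\dots)\big).$$

Call an affine inequality $l(x)\le0$ a *$J$-inequality* if

$$|l(x)-(L_J(t)-s_1)|\le\eta\quad\text{for all }x\in S_1.$$

Put $b_1=0$ and $b_{i+1}=2b_i+2q+2$. Starting from $s^J_{r+1}=0$, define $t^J_i$ and $s^J_i$ for $i=r,\dots,1$ as follows. If $j_i=0$, let $t_i^J=0$. Otherwise determine $t_i^J$ from

$$\psi_{j_i-1}(t^J_i,s^J_{i+1})=-b_i. \tag{10}$$

In both cases let $s^J_i=\psi_{j_i}(t^J_i,s^J_{i+1})$. If $p=r+1$, also put $j_p=0$ and $t^J_p=0$.

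The proof of Theorem 4 rests on three lemmas.

LEMMA 1. *For all $J$ and $1\le i\le r$:*

(a) *$0\le t_i^J\le M/2$;*

(b) *$\psi_k(t^J_i,s^J_{i+1})\le s^J_i-1/2$ for every $k\ne j_i$;*

(c) *$L_K(t^J)\le0$ for every $K<J$.*

*Proof.* We prove (a) and (b) by downward induction on $i$, together with $0\le s_i^J\le2q(r-i+1)$. Write $j=j_i$ and $\xi=s^J_{i+1}$, and evaluate all $\psi_k$ at $(t_i^J,\xi)$.

If $j\ge1$, then (10) gives $t^J_i=\Lambda^{j-1}d$, where $d=2q-j+1+\xi+b_i$ satisfies

$$1\le d\le2qr+(q+1)2^r\le\Lambda/2 .$$

So for every $j$ we have $0\le t_i^J\le\Lambda^j/2$. This proves (a) and the bound $s_i^J\le2q+\xi$. For $k<j$,

$$\psi_k=\psi_{j-1}+(j-1-k)-d(\Lambda^{j-1-k}-1)\le-b_i\le0. \tag{11}$$

If $j=q-1$, then $s^J_i\ge q+1$, and (b) follows from (11). If $j\le q-2$, then

$$s^J_i\ge2q-j-\tfrac12+\xi\ge q+1,$$

while $\psi_k\le2q-j-1+\xi$ for $k>j$. Together with (11), this gives (b) and completes the induction.

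For (c), let $i$ be the largest index where $K$ and $J$ differ, and evaluate $L_K(t^J)$ from the inside outwards. By (11), the value at level $i$ is at most $-b_i$. Whenever $\tau\ge0$ and $\xi\le-b_{h+1}$, every $k$ satisfies

$$\psi_k(\tau,\xi)\le\max\{2q-b_{h+1},\ q+1-b_{h+1}/2\}=-b_h .$$

Hence the value at level 1 is at most $-b_1=0$. □

LEMMA 2. *Let $S$ be obtained from $S_1$ by adding one $K$-inequality for each $K<J$. Then every minimizer $v$ of $g$ on $S$ satisfies $g(v)<1$ and differs from $(t^J,0)$ by at most $1/\Lambda$ in each coordinate.*

*Proof.* By Lemma 1(a) and (c), the point with $t=t^J$ and $s=(\eta,0,\dots,0)$ belongs to $S$. Using (7), we get

$$g(v)\le g(t^J,0)+\eta\le\tfrac14+\eta<1. \tag{12}$$

Write $v=(t^J+y,s)$. We first find, for each $i\le p$, an inequality

$$e_i:=y_i+\sum_{h>i}a_{ih}y_h\ge-M(s_1+\eta),\qquad\text{with }0\le a_{ih}\le M. \tag{13}$$

If $j_i=0$, use $t_i+s_1\ge0$ and take $a_{ih}=0$. Otherwise consider

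$$K=(q-1,\dots,q-1,\ j_i-1,\ j_{i+1},\dots,j_r)<J .$$

By (10) and the recursion for the $b_h$, we have $L_K(t^J)=0$. The coefficient of $t_h$ in $L_K$ is zero for $h<i$ and lies in $[-1,0]$ for $h>i$. The coefficient of $t_i$ is $-\kappa$, where $\kappa=2^{1-i}\Lambda^{1-j_i}\ge1/M$. The $K$-inequality implies $L_K(t^J+y)\le s_1+\eta$, and division by $-\kappa$ gives (13).

Define successively $\lambda_h=w_h-\sum_{i<h}\lambda_ia_{ih}$. By (7) and induction, $w_h/2\le\lambda_h\le w_h$, and so $M\sum\lambda_h\le1/2$. Also $\sum w_hy_h=\sum\lambda_ie_i$. Put $e_i'=e_i+M(s_1+\eta)\ge0$. Then (12) yields

$$\eta\ \ge\ \sum s_i+\sum\lambda_ie_i\ \ge\ \tfrac12\sum s_i+\sum\lambda_ie_i'-\eta/2 .$$

Therefore $0\le s_i\le3\eta\le 1/\Lambda$ and $e_i\le e_i'\le3\eta W^p$. By (13), also $e_i\ge-W\eta$. Thus $|e_i|\le3W^{-p}$. Back substitution in the definition of the $e_i$ now gives

$$|y_i|\le3W^{-p}(1+M)^{p-i}\le3/W\le1/\Lambda. \qquad\square$$

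LEMMA 3. *Let $v\in S_1$ differ from $(t^J,0)$ by at most $1/\Lambda$ in each coordinate. Then $v\in\Omega\setminus C$. Every $\rho$-cut $\langle u,x-z\rangle\le0$ at $v$ has $z\in\Omega$ and is a positive multiple of a $J$-inequality.*

*Proof.* The first assertion follows from Lemma 1(a) and (6). Write $l(x)=\langle u,x-z\rangle$.

*i) Location of $z$.* Let $\hat x$ have the same $t$-coordinates as $v$, and set $\hat s_i=\max_j\psi_j(t_i(v),\hat s_{i+1})$ for $i=r,\dots,1$. Then $3\le\hat s_i\le3qr$. Hence $\hat x\in C$ and $\|v-\hat x\|\le3qr^2\le\Lambda$. Since $l(\hat x)\le0$, condition (2) gives

$$\rho\|u\|\,\|v-z\|\le\langle u,v-z\rangle\le\langle u,v-\hat x\rangle\le\Lambda\|u\| .$$

So $\|v-z\|\le\Lambda/\rho$. From (9) and (6) we obtain

$$|t_i(z)-t_i^J|\le2/\Lambda,\qquad 3\le s_i(z)\le2^{r}\Lambda/\rho\le M/\rho. \tag{14}$$

Thus $z$ lies in $\Omega$ and in the interior of $S_1$. By Farkas' lemma,

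$$l(x)=\sum_{i,j}\mu_{ij}\big(\psi_j(t_i,s_{i+1})-s_i\big),$$

where $\mu_{ij}\ge0$, and $\mu_{ij}>0$ only for constraints (5) that are tight at $z$. Put $\mu_i=\sum_j\mu_{ij}$ and $\mu=\max_i\mu_i>0$.

*ii) Every $\mu_i$ is positive.* The point $v$ violates each constraint (5) by at most $3q$, so $l(v)\le3qr\mu\le\Lambda\mu$. Moreover $\|v-z\|\ge s_1(z)-s_1(v)\ge1$. Hence (2) gives $\|u\|\le\Lambda\mu/\rho$. By (9), for $i\ge2$ the coefficient of $s_i$ in $l$ has absolute value at most $\|u\|/G\le\zeta\mu$, where

$$\zeta=\eta/(6r^2N).$$

Let $\omega_j\in\{1,\frac12\}$ be the coefficient of $\xi$ in $\psi_j$. We have shown that

$$\Big|\mu_{i+1}-\sum_j\omega_j\mu_{ij}\Big|\le\zeta\mu\qquad(1\le i<r). \tag{15}$$

It follows that $\mu\le\mu_1+r\zeta\mu$, whence $\mu\le2\mu_1$. Rescale the cut so that $\mu_1=1$. Then (15) gives $\mu_{i+1}\ge\mu_i/2-2\zeta$, and by induction $\mu_i\ge2^{1-i}-4\zeta>0$.

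*iii) Identification of the cut.* By ii), some constraint (5) is tight at $z$ for each $i$. Therefore

$$s_i(z)=\max_j\psi_j(t_i(z),s_{i+1}(z)).$$

By Lemma 1(b), $(t^J,s^J)$ satisfies the same recursion. Each $\psi_j$ is 1-Lipschitz in each argument, so (14) and downward induction give

$$|\psi_j(t_i(z),s_{i+1}(z))-\psi_j(t^J_i,s^J_{i+1})|\le2(r-i+1)/\Lambda<1/4$$

for all $i,j$. By Lemma 1(b) again, the only tight constraint at level $i$ has $j=j_i$. Thus

$$l(x)=\sum_i\mu_i\big(\psi_{j_i}(t_i,s_{i+1})-s_i\big).$$

If each $\mu_i$ is replaced by $\mu_i^0=\prod_{h<i}\omega_{j_h}$, this sum telescopes to $L_J(t)-s_1$. By (15), $|\mu_i-\mu_i^0|\le2r\zeta$. On $S_1$ we have $|t_i|\le N$ and $0\le s_i\le N$, so each bracket has absolute value at most $3N$. The total error is therefore at most $6r^2N\zeta=\eta$. □

*Proof of Theorem 4.* Suppose the cuts made so far are, up to positive factors, one $K$-inequality for each $K<J$. This holds at the start, with $J=(0,\dots,0)$. By Lemma 2 and (8), the current minimizer $v$ has $g(v)<1<\min_Cg-\varepsilon$, so the scheme does not stop. By Lemmas 2 and 3 it adds a $J$-inequality. The induction runs through all $q^r$ values of $J$. □

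*Proof of the lower bound in Theorem 1.* Choose $\rho$ so that all deepest cuts for the given norm are $\rho$-cuts, as in Section 2. Apply Theorem 4 with $q=\lfloor m/n\rfloor\ge2$. The number of facets is at most $rq+n\le m/2+n\le m$. □

*Remark 3.* The instance of Theorem 4 works simultaneously for all norms with $a/b\ge\rho$, in the notation of Section 2. The norm may even be chosen anew at each step, with full knowledge of the instance. For fixed $n$ and $\rho$, Theorem 2(c) shows that the order $m^{\lfloor n/2\rfloor}$ is exact in this setting too.

*Remark 4.* The dependence of the instance on $\rho$ is unavoidable. Suppose $C$ contains a ball of radius $\delta$. The segment from its centre to $v$ leaves $C$ through a facet, which gives Veinott's supporting hyperplane [13]. This is a $\rho$-cut whenever $\rho\le\delta/\operatorname{diam}C$, and a run with such cuts uses each facet at most once.

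## 5. COST OF FINDING AN (ε, θ)-SOLUTION OF PROBLEM (P)

The Main Algorithm of [11] seeks $x\in D$ with $g(x)\le\theta$ and with $f(x)$ at most $\varepsilon$ above the optimal value. It starts from a polytope $S\supset D$ and the bounds $\beta=\max_Sf$ and $\gamma=\min_Df$. While $\beta-\gamma>\varepsilon$, it finds a minimizer $x$ of $g$ on $S\cap\{f\le\alpha\}$, where $\alpha=(\beta+\gamma)/2$, and proceeds as follows.

A. If $g(x)>0$, it raises $\gamma$ to $\alpha$.

B. If $g(x)\le0$ and $x\in D$, it lowers $\beta$ to $f(x)$.

C. Otherwise it projects $x$ to $z\in D$ and adds the projection cut to $S$. If $g(z)\le\theta$, it replaces $\beta$ by $\min\{\beta,f(z)\}$.

Theorem 2 applies to these cuts. When $D$ is a polytope, their number therefore obeys the upper bounds of Theorem 1 and, for a simplex, of Remark 2, whatever $\varepsilon$ and $\theta$ are. The lower bounds also persist.

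THEOREM 5. *Let $n\ge2$ and $0<\varepsilon,\theta<1/2$. There are feasible problems (P), with $g$ the minimum of two affine functions and $g>0$ at every minimizer of $f$ on $D$, for which the Main Algorithm, started from a suitable simplex, makes*

(a) *at least $2^{n-1}$ cuts, with $D$ a regular simplex;*

(b) *at least $\lfloor m/n\rfloor^{\lfloor n/2\rfloor}$ cuts, with $D$ a polytope with at most $m$ facets, for any given $m\ge2n$.*

*All these cuts are made before either bound changes.*

*Proof.* Take $D=C$ and $S=S_1$ from Section 3 for (a), and from Section 4, with $\rho=1$ and $q=\lfloor m/n\rfloor$, for (b). Denote the linear objective of that section by $g_0$. Put

$$\chi=x_n,\ \ a=-\tfrac12\quad\text{in case (a)},\qquad\chi=N-\sigma,\ \ a=1\quad\text{in case (b)}.$$

In both cases $\chi\ge0$ on $S_1$, $H:=\max_D\chi\ge2$, and $g_0\ge a+\frac12$ on $D$. Also $\chi$ vanishes somewhere on $D$: in case (b), start at any point of $D$ and increase $s_1$ until $\sigma=N$.

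At each step counted in Theorem 3 or Theorem 4, every minimizer $v$ of $g_0$ on the current polytope, and its projection $z$, satisfy

$$g_0(v)<a,\qquad\chi(v)>H/2,\qquad\chi(z)>H/2. \tag{16}$$

In case (a) this follows from (4) and $z_n\ge v_n-1$. In case (b) it follows from Lemmas 2 and 3, because $\chi>N/2\ge H/2$ on $\Omega$.

Now let $f=-\chi$ (an additive constant is immaterial) and $g=\min\{g_0-a,\chi\}$. The feasible set is $D\cap\{\chi=0\}$, and $g>0$ at the minimizers of $f$ on $D$. Initially $\beta=0$ and $\gamma=-H$, so the level constraint reads $\chi\ge H/2$.

Under this constraint $g$ can be negative only through its first term. By (16), the minimizers in the relaxed problem are thus exactly the minimizers of $g_0$ on the current polytope. Case C occurs, and $g(z)\ge1/2>\theta$, so the bounds stay fixed. By induction the algorithm reproduces a run of Procedure φ through all the counted steps. □

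On the same problems, adding a violated constraint of $D$, as in [11, Algorithm 2], takes at most one cut in case (a) and at most $m$ cuts in case (b).

## 6. ILLUSTRATIVE EXAMPLE

For $n=4$ the problem of Section 3 is

$$\text{Minimize } g(x)=x_0+\tfrac1{64}(x_1+2x_2+4x_3)\quad\text{subject to}\quad x\ge0,\quad x_0+\dots+x_4=32 .$$

The starting simplex has $x_0\ge-1$ in place of $x_0\ge0$. The formulas in the proof of Theorem 3 give the following run.

| Step | $B$ | $v^k$ | $64\,g(v^k)$ | Projection cut |
|---|---|---|---|---|
| 1 | ∅ | (−1, 0, 0, 0, 33) | −64 | $2x_0+x_1+x_2+x_3\ge0$ |
| 2 | {1} | (−1, 2, 0, 0, 31) | −62 | $3x_0+x_2+x_3\ge0$ |
| 3 | {2} | (−1, 0, 3, 0, 30) | −58 | $3x_0+x_1+x_3\ge0$ |
| 4 | {1, 2} | (−1, 3, 3, 0, 27) | −55 | $4x_0+x_3\ge0$ |
| 5 | {3} | (−1, 0, 0, 4, 29) | −48 | $3x_0+x_1+x_2\ge0$ |
| 6 | {1, 3} | (−1, 3, 0, 4, 26) | −45 | $4x_0+x_2\ge0$ |
| 7 | {2, 3} | (−1, 0, 4, 4, 25) | −40 | $4x_0+x_1\ge0$ |
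| 8 | {1, 2, 3} | (−1, 4, 4, 4, 21) | −36 | $5x_0\ge0$ |
| 9 | | (0, 0, 0, 0, 32) | 0 | stop |

The first projection is already the optimal point $(0,0,0,0,32)$, so all eight cuts go into proving its optimality. Each of the eight infeasible iterates violates only the constraint $x_0\ge0$, and this constraint is the last cut generated.
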